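# Compressed Distributed Nonconvex Optimization with Differential Privacy: The Optimal Trade-off Between Secret Randomness and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several recent methods seek differential privacy from compression instead of added noise. This paper determines what is lost when the noise is removed altogether. We consider $n$ agents that minimize an $L$-smooth nonconvex function on $\mathbb R^d$ with initial gap $\Delta$. They have unlimited public randomness and $s$ secret random bits each. Their messages must be $(0,\delta)$-differentially private against changes of size $\mu$ in a local gradient. In high dimension, and for $\delta$ sufficiently below $1/n$, we show that the smallest attainable gradient norm is

$$\tilde\Theta\Big(\Big(\frac{L\Delta\,\mu\sqrt d}{n\delta\sqrt{s+1}}\Big)^{1/3}\Big),$$

up to the value of $s$ at which this equals the accuracy of gradient descent with Gaussian noise. Removing secret randomness therefore lowers the exponent of $\mu\sqrt d/\delta$ from $1/2$ to $1/3$, whatever compressor is used. We also find the optimal trade-off under the Polyak–Łojasiewicz (P–Ł) condition. Finally, we show that $s$ secret bits can be removed from any algorithm at the cost of a factor $\tilde{\mathcal O}(\sqrt{s+1})$ in $\delta$, and that this factor is nearly optimal.

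## I. Introduction

In distributed optimization, the messages of an agent carry information about its cost function. The usual protection is to add noise until the messages are differentially private [2]–[5]. Since messages are also compressed, several authors let the compressor provide the privacy [6], [7]. Their guarantees rest on secret coin flips inside particular quantizers.

Xie et al. [1] aimed at more: $(0,\delta)$-privacy without added noise and without loss of accuracy, for a general class of compressors that includes deterministic ones. Their device is to drop each message with a fixed probability. An eavesdropper sees which messages are dropped, so this device adds no secret randomness. Their privacy argument does not cover a whole run (Remark 3), and the underlying question remains. Can any algorithm without secret randomness match the accuracy of noise addition? If not, how many secret bits are needed?

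Results for a single data holder suggest that very few are needed. Logarithmically many random bits suffice to answer $d$ linear queries [8], [9], and public dithering reduces the secret entropy of the Gaussian mechanism [10]. For $(0,\delta)$-privacy, correlated sampling removes all secret randomness at the cost of doubling $\delta$. This observation links privacy to replicability [11]–[13].

The closest negative result known to us is that replicable algorithms compose poorly under adaptivity [14]. There the sequence of tasks is imposed from outside, whereas cooperating agents may reorganize their computation freely. Lower bounds that force sequential progress are known for nonconvex [15], distributed [16] and private convex [17] optimization. They do not address secret randomness.

We answer both questions for networks whose agents access their costs through gradients. Our contributions are as follows.

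1. We construct a compressor that only occasionally needs a secret coin, and an algorithm based on it. With $s$ secret bits per agent, it attains the accuracy stated in the abstract (Theorem 1). Under the P–Ł condition with constant $\nu$ and $\kappa=L/\nu$, its optimality gap is $\tilde{\mathcal O}\big(\kappa^2\mu^2d/(\nu n^2\delta^2(s+1))\big)$ (Theorem 2).
2. Our main result is that both bounds are optimal up to logarithmic factors (Theorem 3). For $s=0$ and fixed $n$, they are optimal up to constants. The lower bound allows arbitrary compressors, message lengths and local computation. It implies that matching Gaussian noise takes polynomially many secret bits.
3. We give a general conversion of algorithms with $s$ secret bits into algorithms with none, with a nearly optimal privacy loss (Theorem 4).

Section II formulates the problem. Section III presents the algorithm and its analysis, Section IV presents the lower bound, and Section V concludes. The proofs are in the appendices.

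*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max\{t,0\}$. Total variation distance is $\mathrm{TV}$. The squared Hellinger distance is $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le d_H$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences. A tilde hides logarithmic factors.

## II. Preliminaries and Problem Formulation

### A. Distributed Optimization

A network of $n\ge2$ agents is to solve

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where agent $i$ can evaluate $\nabla f_i$ at points of its choice. Write $f^*=\inf f$.

**Assumption 1.** The communication graph is undirected and connected, and each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $f(0)-f^*\le\Delta$.

**Assumption 3** (P–Ł condition). For some $\nu>0$ and all $x$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$.

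As in [1], neither the gradients nor their differences across agents are assumed bounded.

### B. Differential Privacy and Compression Method

The eavesdropper hears every link. Relaying a message reveals nothing new, so we may treat all messages as broadcasts.

**Definition 1** ($s$-bit algorithm). The agents share an arbitrary public random variable $\Xi$. Agent $i$ also holds an independent uniform seed $Z_i\in\{0,1\}^s$. The algorithm has $N$ steps. In each step, an agent determined by $\Xi$ and the earlier messages queries its gradient at one point. It then broadcasts a finite bit string, possibly empty. The point and the string are measurable functions of $\Xi$, its seed, the earlier messages and its own gradient answers. The output $\hat x$ is the last query point. The sequence of messages is the transcript $\Pi$.

Query points are not published. We call an algorithm *noise-free* if $s=0$. This case includes deterministic compressors, compressors driven by publicly known seeds, event triggering and visible message drops.

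**Definition 2** (Adjacency). Two problems satisfying Assumption 1 are $\mu$-adjacent if they differ only at one agent $i$ and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\mu$.

**Definition 3** (Differential privacy). For $\delta\in(0,1)$, an algorithm is $(\epsilon,\delta)$-differentially private if, for all $\mu$-adjacent problems and all events $\mathcal H$, their transcripts satisfy

$$\mathbb P\{(\Xi,\Pi)\in\mathcal H\}\le e^\epsilon\,\mathbb P\{(\Xi,\Pi')\in\mathcal H\}+\delta .$$

**Remark 1.** Following [1], we work with $\epsilon=0$. Since $(\epsilon,\delta)$-privacy implies $(0,\epsilon+\delta)$-privacy, our lower bound also applies to small $\epsilon>0$. For noise-free algorithms, $\epsilon$ plays no role. Indeed, the event that the observed transcript equals $\Pi(\Xi)$ and differs from $\Pi'(\Xi)$ has probability zero under the second problem.

**Remark 2.** Adjacency of cost functions is customary in distributed optimization [2], [3]. Suppose that $f_i$ averages $m$ losses from a family whose gradients differ by at most $G$. Replacing one record then gives adjacency with $\mu=G/m$, so our algorithm provides record-level privacy. Conversely, every $\mu$-adjacent pair arises this way: take $m$ copies of $f_i$ and replace one by $f_i+m(f_i'-f_i)$. Our lower bound thus covers record-level privacy for algorithms that use their data through $\nabla f_i$. It makes no claim about algorithms that address individual records, such as those in the one-pass sampling model of [1].

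The compressors considered in [1] satisfy

$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\sigma_{\mathcal C}.\tag{2}$$

Our compressor belongs to this class. Our lower bound does not require (2).

**Remark 3.** Theorem 4 of [1] asserts that dropping messages with probability $q$ gives $\delta=1-q$. Its proof assumes that changing the sample at step $k$ leaves the law of later messages unchanged. However, the state retains the difference. Take the identity compressor and the loss $x^2/2+\xi x$, and fix the received messages. While the agent's messages are dropped, the difference between its two states is multiplied at each step by one minus the step size. The first message that is not dropped reveals this difference. We use no result of [1].

## III. Compressed Multilevel Gradient Descent Algorithm

### A. Algorithm Description

Write $t\in\mathbb R$ as $t=m+r$ with $m\in\mathbb Z$ and $r\in[-\frac12,\frac12)$. Let $B_t$ be the law

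$$B_t(m)=\tfrac34-r^2,\qquad B_t(m\pm1)=\tfrac12\big(\tfrac12\pm r\big)^2 .$$

This is rounding with triangular dither [18]. It has mean $t$ and variance $1/4$. For a grid width $h>0$ and $x\in\mathbb R^d$, put $\mathsf B_x=\bigotimes_{l=1}^dB_{x_l/h}$.

**Definition 4** (Compressor $\mathcal C_{h,\rho}$). The public coins attach an independent unit-rate Poisson process $(t_{z,k})_{k\ge1}$ to each $z\in\mathbb Z^d$. List the numbers $t_{z,k}/\mathsf B_x(z)$, for $\mathsf B_x(z)>0$, as $S_1<S_2<\cdots$. Let $Y_k$ be the label $z$ of $S_k$.

- If $\rho=0$, output $hY_1$.
- If $\rho\in(0,1]$, put $A_k=\big(1-\rho^{-1}\log(S_k/S_1)\big)_+$. Output $hY_k$ with probability proportional to $A_k^2$.

Only the last draw is secret, and it is unnecessary when $A_2=0$. The case $\rho=0$ is the Poisson functional representation [19], used for stable rounding in the spirit of [20]. A positive $\rho$ smooths the choice when the race is close.

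The algorithm compresses gradient differences over dyadic time intervals, as in tree-based variance reduction [21]. Short intervals use only a few agents.

**Algorithm 1** (Compressed multilevel gradient descent, CML-GD)

*Input:* $H,\eta,T,q,b$, and $x_0=0$. For $k=0,\dots,T-1$:

1. Let $\ell\le H$ be the largest integer such that $2^\ell$ divides $k$. Use $\mathcal C=\mathcal C_{h_\ell,\rho_\ell}$, where
$$h_\ell=\frac{2^\ell\eta}{\sqrt d},\qquad \rho_\ell=\frac{qn}{2^\ell(H+1)T}.$$
2. If $\ell=H$, every agent sends $\mathcal C(\nabla f_i(x_k))$. Let $g_k$ be the average of these messages.
3. If $\ell<H$, public coins select each agent independently with probability $4^{\ell-H}$. A selected agent sends $m_{i,k}=\mathcal C(\nabla f_i(x_k)-\nabla f_i(x_{k-2^\ell}))$. Set
$$g_k=g_{k-2^\ell}+\frac{4^{H-\ell}}n\sum_{i\text{ selected}}m_{i,k}.$$
4. Set $x_{k+1}=x_k-(\eta/L)\,g_k/\|g_k\|$, with $0/0=0$.

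*Output:* $\hat x=x_k$ for a public uniform index $k<T$.

Each call of the compressor uses fresh public coins. A secret draw is made by inverse transform sampling from the next $b$ bits of the seed. If fewer than $b$ bits remain, the agent sends $hY_1$.

### B. Convergence Analysis of CML-GD

The results involve a gradient scale $\gamma$ and a workload per agent $R$, both specified in each theorem. Put

$$\lambda=1\ \text{ if }s=0,\qquad \lambda=\log(enR/\delta)\ \text{ if }s\ge1.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\gamma>0$, $R=L\Delta/(n\gamma^2)\ge1$ and $0\le s\le R$. If

$$\frac{\mu\sqrt d}{\gamma}\cdot\frac{R}{\sqrt{s+1}}\le\frac{c\,\delta}{\lambda\log^2(2n)},\tag{3}$$

then CML-GD, with the parameters in Appendix C, is a $(0,\delta)$-differentially private $s$-bit algorithm. For every $a>0$,

$$\mathbb P\{\|\nabla f(\hat x)\|>a\gamma\}\le\frac1{4a}+\frac\delta4 .$$

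In particular, $\|\nabla f(\hat x)\|\le\gamma$ with probability at least $1/2$. The privacy guarantee does not need Assumption 2.

*Proof.* See Appendix C. ∎

**Theorem 2.** Suppose Assumptions 1–3 hold. For $0<\mathcal E<\Delta$, put $\gamma=\sqrt{\nu\mathcal E}$ and $R=L/(n\nu)$. If $R\ge1$, $0\le s\le R$ and (3) holds, then restarted CML-GD is a $(0,\delta)$-differentially private $s$-bit algorithm. It satisfies $f(\hat x)-f^*\le\mathcal E$ with probability at least $1/2$.

*Proof.* See Appendix D. ∎

**Remark 4.** Each message after the first iteration needs only $\mathcal O(d)$ bits. A message in step 3 is described by an integer vector of norm $\mathcal O(\sqrt d)$, and so is the difference of consecutive messages in step 2. The encoder as defined examines up to $3^d$ labels. We do not optimize its running time.

### C. Proof Sketch

Let $a$ be the change in the input of the compressor, measured in grid widths. Without secret coins, one call costs $\mathcal O(a)$ in total variation, and these costs add. With window $\rho$, one call costs $\mathcal O(a^2/\rho)$ in squared Hellinger distance and needs a secret draw with probability $\mathcal O(\rho)$. Hence $R$ calls with about $s$ secret draws cost $\mathcal O(aR/\sqrt s)$. The multilevel estimator spreads the work so that each agent pays for the equivalent of $\tilde{\mathcal O}(R)$ calls with $a\approx\mu\sqrt d/\gamma$.

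## IV. Compression Cannot Replace Secret Randomness

We now show that condition (3) is necessary up to logarithmic factors.

**Theorem 3.** Consider a $(0,\delta)$-differentially private $s$-bit algorithm with $N$ steps that has one of the following guarantees.

(i) On every problem satisfying Assumptions 1 and 2, $\|\nabla f(\hat x)\|\le\gamma$ with probability at least $1/2$. In this case put $R=L\Delta/(n\gamma^2)$.

(ii) On every problem satisfying Assumptions 1–3, $f(\hat x)-f^*\le\mathcal E$ with probability at least $1/2$, where $\mathcal E\le c\Delta$. In this case put $\gamma=\sqrt{\nu\mathcal E}$ and $R=L/(n\nu)$.

Suppose that $R\ge C$, $s\le R$, $n\delta\lambda\le c$ and $d\ge CnR\log(NnR/\delta)$. Then

$$\frac{\mu\sqrt d}{\gamma}\cdot\frac{R}{\sqrt{s+1}}\le C\lambda\,\delta.\tag{4}$$

*Proof.* See Appendix E. ∎

In the hard problem, half of the agents hold a sequence of keys and the other half hold the matching locks. A key becomes visible only after the previous lock has been opened. The keys must therefore cross the network one at a time. Gaussian isoperimetry gives a privacy cost for each crossing. A martingale inequality shows that $s$ secret bits reduce the sum of these costs by a factor of at most $\tilde{\mathcal O}(\sqrt{s+1})$.

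**Remark 5.** Write $\varrho=\mu\sqrt d/\delta$. Up to logarithmic factors, the two ends of the trade-off are as follows.

| | Noise-free, $s=0$ | $s=\lfloor R\rfloor$ |
|---|---|---|
| Gradient norm | $(L\Delta\varrho/n)^{1/3}$ | $(L\Delta/n)^{1/4}\varrho^{1/2}$ |
| P–Ł optimality gap | $(\kappa/n)^2\varrho^2/\nu$ | $(\kappa/n)\,\varrho^2/\nu$ |

The right column is the accuracy of distributed gradient descent with Gaussian noise. By (4), attaining it requires $s+1\ge cR/\lambda^2$. The number of steps $N$ enters Theorem 3 only through a logarithm, so it may be exponential in $d/(nR)$.

**Remark 6.** The loss is caused by decentralization. Consider a trusted curator with access to all gradients. It can run CML-GD with $s=\lfloor R\rfloor$ on all $2^{ns}$ seed combinations and compute the law of $\Pi$ given $\Xi$. It can then sample this law with public coins by Lemma 1. This attains the right column with privacy $2\delta$ and no secret bit. For $d\ge CnR(nR+\log(1/\delta))$, Theorem 3 confines a noise-free network with the same number of gradient queries to the left column.

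The martingale inequality also applies to tasks other than optimization.

**Theorem 4.** Every $(0,\delta)$-differentially private $s$-bit algorithm with $N$ steps can be converted into a noise-free algorithm with at most $2^sN+1$ steps and the same output law. The new algorithm is $(0,\delta')$-differentially private with

$$\delta'=12\sqrt{s+1}\,\delta\log(e/\delta).$$

*Proof.* See Appendix F. ∎

**Remark 7.** The exponent $1/2$ of $s+1$ cannot be lowered. Otherwise, converting the algorithm of Theorem 1 would contradict Theorem 3 with $s=0$.

## V. Conclusion

We determined the trade-off between secret randomness and accuracy in private distributed nonconvex optimization, with and without the P–Ł condition. Noise-free compression can provide $(0,\delta)$-privacy for a whole run, but it is polynomially less accurate than noise addition. The lower bound is proved for gradient access, high dimension, $n\delta\lambda\le c$ and $s\le R$. Fixed dimension, access to individual records and the remaining logarithmic factors are not settled here.

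## Appendix A: Supporting Lemmas

**Lemma 1** ([22, Theorem 3]). Attach independent $\mathrm{Exp}(1)$ clocks $E_a$ to the elements of a countable set. For a finitely supported law $P$, select $\arg\min_aE_a/P(a)$. The selection has law $P$. The selections for $P$ and $Q$ differ with probability at most $2\,\mathrm{TV}(P,Q)$.

**Lemma 2** (Burkholder [23]). Let $M_0=0,M_1,\dots,M_N$ be a real martingale, and let $[M]=\sum_k(M_k-M_{k-1})^2$. Then $\mathbb P\{[M]^{1/2}>a\}\le3\,\mathbb E|M_N|/a$ for every $a>0$.

**Lemma 3.** Let $w,v$ be independent $\mathcal N(0,I_p/p)$ vectors, and put $w^t=w\cos t+v\sin t$.

(i) For measurable $S$ and $t\in[0,\pi/2]$, $\mathbb P\{w\in S,\ w^t\in S\}\le\mathbb P\{w\in S\}^{1+t^2/4}$.

(ii) $\mathbb P\{\|w\|>2\}\le e^{-p/2}$, and every ball of radius $1/4$ has probability at most $e^{-0.8p}$.

*Proof.* Gaussian hypercontractivity [24, Chapter 11] gives (i) with the exponent $2/(1+\cos t)=1+\tan^2(t/2)$. The first bound in (ii) is Gaussian concentration. For the second, the maximal density times the volume of the ball is at most $(\sqrt e/4)^p$. ∎

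## Appendix B: Auxiliary Results

**Lemma 4.** Suppose the secret draw in Definition 4 is exact.

(i) $\mathcal C_{h,\rho}(x)$ has mean $x$ and mean squared error $dh^2/4$.

(ii) With common public coins, $\mathbb P\{\mathcal C_{h,0}(x)\ne\mathcal C_{h,0}(y)\}\le\sqrt6\,\|x-y\|/h$.

(iii) Let $\rho>0$, and let $M$ be the number of indices $k\ge2$ with $A_k>0$. The law of $M$ does not depend on $x$, and $\mathbb EM\le2\rho$.

(iv) For $\rho>0$, the joint laws of the public coins and the output at $x$ and at $y$ satisfy $d_H^2\le24\|x-y\|^2/(\rho h^2)$.

*Proof.* By superposition, $(S_k)$ is a unit-rate Poisson process. The labels $Y_k$ are i.i.d. with law $\mathsf B_x$ and independent of it. The weights depend only on $(S_k)$, so the selected label has law $\mathsf B_x$. This proves (i).

Given $S_1$, the count $M$ is Poisson with mean $(e^\rho-1)S_1$. Since $e^\rho-1\le2\rho$, (iii) follows.

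Now move along $x_\theta=x+\theta(y-x)$ for $\theta\in[0,1]$. The Fisher information of $B_t$ is $4+4r^2/(\frac34-r^2)\le6$. Thus, for all but finitely many $\theta$, the score $\Lambda(z)=\partial_\theta\log\mathsf B_{x_\theta}(z)$ has mean zero and variance at most $J=6\|x-y\|^2/h^2$. Integration gives $2\,\mathrm{TV}(\mathsf B_x,\mathsf B_y)\le\sqrt J$. Lemma 1 then gives (ii).

For (iv), index the weights by the original pairs $(z,k)$. Each weight is the Lipschitz function $u\mapsto(1+\rho^{-1}\log u)_+$ of the ratio

$$\frac{\mathsf B_{x_\theta}(z)/t_{z,k}}{\max_{z'}\mathsf B_{x_\theta}(z')/t_{z',1}}\in[0,1].$$

Only finitely many weights are ever positive along the segment. The weight vector $A(\theta)$ is therefore Lipschitz, and $\|A(\theta)\|\ge1$. Hence $U=A/\|A\|$ satisfies $\|U'\|\le\|A'\|$.

At a fixed $\theta$, ties have probability zero. In the sorted order, $A_1'=0$, and $A_k'=(\Lambda(Y_k)-\Lambda(Y_1))/\rho$ for each other positive weight. Independence of labels and times gives

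$$\mathbb E\|U'\|^2\le2J\,\mathbb EM/\rho^2\le4J/\rho .$$

By Fubini's theorem and Cauchy–Schwarz, $\mathbb E\|U(1)-U(0)\|^2\le4J/\rho$. The entries of $U$ are the square roots of the selection probabilities. Merging equal labels cannot increase $d_H$, which proves (iv). ∎

For the next lemma, fix the public coins and consider two behaviours of one agent $i$. For a transcript prefix $\tau$, let $p(\tau)$ and $p'(\tau)$ be the fractions of its seeds that are consistent with $\tau$ under these behaviours. Since the seeds are independent, the two transcript laws have prefix probabilities

$$P(\tau)=o(\tau)\,p(\tau),\qquad Q(\tau)=o(\tau)\,p'(\tau).\tag{5}$$

The factor $o$ changes only at messages of other agents. Write $P(\cdot|\tau)$ for the law of the next message, and define

$$V(P,Q)=\sum_\tau\min\{P(\tau),Q(\tau)\}\ \mathrm{TV}\big(P(\cdot|\tau),Q(\cdot|\tau)\big).$$

**Lemma 5.** If (5) holds and $t=\mathrm{TV}(P,Q)$, then $V(P,Q)\le6\sqrt{s+1}\ t\log(e/t)$.

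*Proof.* Under $\bar P=(P+Q)/2$, the process

$$M(\tau)=\frac{P(\tau)-Q(\tau)}{P(\tau)+Q(\tau)}\in[-1,1]$$

is a martingale with $M_0=0$ and $\mathbb E|M_N|=t$. It moves only when agent $i$ speaks. Let $dM$ denote its next increment. Direct substitution gives

$$\bar P(\tau)\,\mathbb E\big[|dM|\ \big|\ \tau\big]=\frac{2P(\tau)Q(\tau)}{P(\tau)+Q(\tau)}\,\mathrm{TV}\big(P(\cdot|\tau),Q(\cdot|\tau)\big).$$

Hence $V\le\mathbb E\sum|dM|$.

At each prefix where agent $i$ speaks, fix a most likely next message under $\bar P$ and call all others *rare*. A rare message multiplies $p+p'$ by at most $1/2$. This sum starts at $2$, never increases, and is at least $2^{-s}$ on every possible path. A path therefore contains at most $s+1$ rare messages.

Each increment has conditional mean zero. So the most likely message contributes no more to $\mathbb E|dM|$ than the rare messages do together. By Cauchy–Schwarz,

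$$V\le2\,\mathbb E\sum_{\text{rare}}|dM|\le2\sqrt{s+1}\ \mathbb E\big([M]^{1/2}\big).$$

We also have $\mathbb E[M]=\mathbb EM_N^2\le t$. Lemma 2 and Markov's inequality yield

$$\mathbb E\big([M]^{1/2}\big)\le t+\int_t^1\frac{3t}a\,da+\int_1^\infty\frac t{a^2}\,da\le3t\log(e/t).\qquad∎$$

We next construct the hard function. It uses a randomly rotated chain as in [15], divided between two groups as in [16]. The keys and locks are the additional ingredient.

Let $p=\lfloor d/2\rfloor$ and write $x=(y,z)\in\mathbb R^{d-p}\times\mathbb R^p$. For an integer $K\ge1$, take orthonormal vectors $u_1,\dots,u_{2K}\in\mathbb R^{d-p}$ and keys $w_1,\dots,w_{2K}\in\mathbb R^p$. Put $y_j=\langle u_j,y\rangle$.

Fix a smooth $\psi$ that equals $0$ on $(-\infty,0]$, increases strictly on $[0,1]$, and equals $1$ on $[1,\infty)$. Let $\bar\psi=1-\psi$. Fix a smooth nonincreasing $\vartheta\le0$ whose derivative has compact support and equals $-3$ on $[-1,2]$. For parameters $A_0,B_0,D\ge1$, define

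$$\phi(t)=\int_0^t\psi(r-1)\,dr,\qquad \pi_j(y)=\bar\psi(y_j-3)\ \bar\psi\Big(\sum_{k<j}\bar\psi(y_k-4)^2\Big),$$

$$\chi(z)=\bar\psi(8\|z\|-1),\qquad\omega(z)=\bar\psi\Big(\frac{\|z\|}{B_0}-1\Big)z,\qquad\zeta(y)=\bar\psi\Big(\frac{\|y\|}D-1\Big).$$

Set $F=F^{\rm key}+F^{\rm lock}$, where

$$F^{\rm key}(x)=-\zeta(y)\sum_{j}\pi_j(y)\langle w_j,\omega(z)\rangle,$$

$$F^{\rm lock}(x)=\tfrac12\|x\|^2+\zeta(y)\sum_j\big[\pi_j(y)\chi(z-w_j)\vartheta(y_j)-A_0\phi(y_j)\big].$$

**Lemma 6.** There are absolute constants $A_0,B_0$ and a choice $D\le C\sqrt K$ for which the following hold whenever all $\|w_j\|\le2$.

(i) $F^{\rm key}$ and $F^{\rm lock}$ are $C$-smooth, and $F(0)-F^*\le CK$. Replacing the keys by $w_j'$ changes $\nabla F^{\rm key}$ by at most $C\max_j\|w_j-w_j'\|$.

(ii) If $\|\nabla F(x)\|<1/8$, then $F(x)-F^*=\frac12\|\nabla F(x)\|^2$. At every point, $F(x)-F^*\le CK\|\nabla F(x)\|^2$.

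(iii) If $F(x)-F^*<K$, then $\|y\|<2D$ and $y_k\ge1$ for some $k>K$.

*Proof.* **(i)** If $\pi_j(y)\ne0$, then $y_j<4$ and $y_k>4$ for all $k<j$. Thus at most one $\pi_j$ is nonzero at any point. At a zero of $\pi_j$, all its derivatives vanish.

Where the inner sum in $\pi_j$ is at most $1$, its gradient has norm at most $2\|\psi'\|_\infty$. Its Hessian is diagonal in the vectors $u_k$ and bounded. So the first two derivatives of $\pi_j$ are bounded independently of $K$. Put

$$E(x)=\sum_j\pi_j(y)\big[\chi(z-w_j)\vartheta(y_j)-\langle w_j,\omega(z)\rangle\big].$$

The Jacobian of $\omega$ has norm at most $1+2\|\psi'\|_\infty$. Hence $\|\nabla_zE\|\le C_0$, with $C_0$ independent of $B_0$. Take $B_0=C_0+1$. Then $|E|$, $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most an absolute constant $C_1$. Take $A_0=C_1+6$.

On $\|y\|\le2D$, the sum $\sum_j\phi(y_j)$ is at most $2D\sqrt{2K}$. Its gradient has norm at most $\sqrt{2K}$, and its Hessian is bounded. Also $\|\nabla\zeta\|\le C/D$ and $\|\nabla^2\zeta\|\le C/D^2$. The product rule gives

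$$\|\nabla F(x)-x\|\le C_2\sqrt K\tag{6}$$

with $C_2\ge1$ independent of $D$. Take $D=C_2\sqrt K+1$. The same estimates bound both Hessians by $C$ and give $|F(x)-\frac12\|x\|^2|\le CK$. The last claim of (i) holds because $F^{\rm key}$ is linear in the keys and at most one term is active.

**(ii)** Suppose $\|\nabla F(x)\|<1/8$. By (6), $\|y\|<D$, so $\zeta=1$ near $x$. The bound on $\nabla_zE$ gives $\|z\|<B_0$, so $\omega(z)=z$ near $x$. No $y_k$ lies in $[2,5]$, since there

$$\langle u_k,\nabla_yF\rangle\le5-A_0+C_1=-1.$$

Suppose some $y_j<2$, and take the first such $j$. Near $x$, we have $\pi_j=1$ and all other $\pi_k$ vanish. Hence

$$\nabla_zF=z-w_j+\vartheta(y_j)\nabla\chi(z-w_j).$$

The last term is a nonnegative multiple of $z-w_j$. Therefore $\|z-w_j\|<1/8$ and $\chi(z-w_j)=1$. It follows that $\langle u_j,\nabla_yF\rangle\le y_j+\vartheta'(y_j)\le-1$, a contradiction.

Thus all $y_k>5$. For $t\ge2$, we have $\phi(t)=t-c_\phi$ with $c_\phi\in[1,2]$. Near $x$, this gives

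$$F=\tfrac12\|x-x^*\|^2-2Kg^*,\qquad x^*=\Big(A_0\sum_ku_k,\,0\Big),\qquad g^*=\tfrac12A_0^2-A_0c_\phi\ge A_0 .$$

Since $F$ is coercive, it has a global minimizer. Applying this formula there gives $F^*=-2Kg^*$ and proves the first claim.

At every point, (6) gives $F-F^*\le\frac12\|x\|^2+CK\le\|\nabla F\|^2+CK$. This proves the second claim where $\|\nabla F\|\ge1/8$.

**(iii)** If $\|y\|\ge2D$, then $F\ge0\ge F^*+K$. In general,

$$F\ge\sum_k\big(\tfrac12y_k^2-A_0\phi(y_k)\big)-C_1 .$$

Each summand is at least $-g^*$, and it is nonnegative if $y_k<1$. So if $y_k<1$ for all $k>K$, then $F-F^*\ge Kg^*-C_1\ge K$. ∎

## Appendix C: The Proof of Theorem 1

Take $H=\lceil\log_4n\rceil$ and $\eta=\gamma/(40\sqrt{H+1})$. Let $T$ be the least multiple of $2^H$ that is at least $8L\Delta/(\eta\gamma)$. Since $R\ge1$,

$$nR\le T\le640\sqrt{H+1}\,nR.$$

Let $b=\lceil\log_2(16T/\delta)\rceil$. Put $q=s/(12b)$ if $s\ge b^2$, and $q=0$ otherwise. Then $q\le T/n$, so all $\rho_\ell\le1$. We first analyze the *exact run*, in which all secret draws are exact and independent.

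**(i) Accuracy.** Let $e_k=g_k-\nabla f(x_k)$. At level $H$, $e_k$ has conditional mean zero and second moment $dh_H^2/(4n)\le\eta^2$.

At a level $\ell<H$, each input to the compressor has norm at most $2^\ell\eta$. By Lemma 4(i), $e_k-e_{k-2^\ell}$ has conditional mean zero and second moment at most

$$\frac{4^{H-\ell}}n\Big(4^\ell\eta^2+\frac{dh_\ell^2}4\Big)\le5\eta^2 .$$

The level of $k-2^\ell$ exceeds $\ell$. Thus $e_k$ is a sum of at most $H+1$ martingale differences, and $\mathbb E\|e_k\|^2\le5(H+1)\eta^2$.

Smoothness gives

$$f(x_{k+1})\le f(x_k)-\frac\eta L\big(\|\nabla f(x_k)\|-2\|e_k\|\big)+\frac{\eta^2}{2L}.$$

Summing over $k$, we obtain

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{L\Delta}{\eta T}+5\sqrt{H+1}\,\eta\le\frac\gamma4.\tag{7}$$

**(ii) Privacy.** Consider problems that differ at agent $i$. Given the same public history, its inputs to the compressor differ by at most $2\mu$, and all other inputs agree. Its expected number of messages at level $\ell$ is at most $2^\ell T/n$. Put

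$$W=\frac{(H+1)T\mu\sqrt d}{n\eta}\le C\log^2(2n)\,\frac{R\mu\sqrt d}\gamma .$$

If $q=0$, Lemma 4(ii) bounds the probability that the transcripts differ by

$$\sum_{\ell=0}^H\frac{2^\ell T}n\cdot\frac{2\sqrt6\,\mu}{h_\ell}\le5W.$$

If $q>0$, condition on the selection schedule and reveal the public coins of each call together with its message. The affinity $1-d_H^2/2$ of a sequence is at least the product of the smallest conditional affinities. Lemma 4(iv), averaged over the schedule, therefore gives

$$d_H^2\le\sum_{\ell=0}^H\frac{2^\ell T}n\cdot\frac{96\mu^2}{\rho_\ell h_\ell^2}=\frac{96W^2}q .$$

For $s\ge1$ we have $b\le C\lambda$, and $q=0$ only if $s+1\le b^2$. So in all cases the total variation distance is at most $C\lambda W/\sqrt{s+1}$. By (3), this is at most $\delta/2$.

**(iii) Finite seeds.** There is nothing to prove if $q=0$. Otherwise, couple each $b$-bit draw with an exact uniform variable by truncation. A draw among $M+1$ candidates changes with probability at most $M2^{-b}$. By Lemma 4(iii), the expected sum of $M$ over one agent's calls is at most

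$$\sum_\ell\frac{2^\ell T}n\cdot2\rho_\ell=2q .$$

Whether an agent needs a secret draw at iteration $k$ is independent of the past, again by Lemma 4(iii). Its expected number of draws is at most $2q=s/(6b)$. Chernoff's bound shows that it needs more than $s/b$ draws with probability at most $2^{-s/b}\le2^{-b}$.

The actual and exact runs thus differ with probability at most $n(1+2q)2^{-b}\le\delta/4$. Applying this to both adjacent problems proves $(0,\delta)$-privacy. Markov's inequality and (7) give the accuracy bound. ∎

## Appendix D: The Proof of Theorem 2

Run phases $t=J-1,\dots,0$, where $J=\lceil\log_4(\Delta/\mathcal E)\rceil$. Each phase starts at the previous output. It uses fresh public coins and its own part of each seed.

Put $a_t=2(t+1)^2$, so that $\sum_t1/a_t<1$. In phase $t$, apply Theorem 1 with

$$\Delta_t=4^{t+1}\mathcal E,\qquad\gamma_t=\frac{2^t\sqrt{2\nu\mathcal E}}{a_t},\qquad\delta_t=\frac\delta{a_t},\qquad s_t=\Big\lfloor\frac s{a_t}\Big\rfloor .$$

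Then $R_t=2a_t^2R$, $s_t+1\ge(s+1)/a_t$ and $\lambda_t\le a_t^2\lambda$. The ratio of the two sides of (3) is multiplied by at most $2^{1-t}a_t^7\le C$. So every phase satisfies the condition of Theorem 1 once $c$ is small enough.

The phases use at most $s$ secret bits in total, and their total variation costs sum to at most $\delta$.

Suppose phase $t$ starts with gap at most $\Delta_t$. Except with probability $(1+\delta)/(4a_t)$, it ends with gradient norm at most $a_t\gamma_t$. By Assumption 3, the gap is then at most $4^t\mathcal E$. The failure probabilities sum to at most $1/2$. ∎

## Appendix E: The Proof of Theorem 3

**(i) The instance.** Split the agents into groups $\mathcal A$ and $\mathcal B$, with $|\mathcal A|=\lfloor n/2\rfloor$. Define

$$F_i=\frac n{|\mathcal A|}F^{\rm key}\quad(i\in\mathcal A),\qquad F_i=\frac n{|\mathcal B|}F^{\rm lock}\quad(i\in\mathcal B).$$

Their average is $F$. By Lemma 6, they are $L_0$-smooth for an absolute constant $L_0$. Take $K=\lfloor cnR\rfloor\ge1$ and

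$$f_i(x)=\frac{L_0g^2}L\,F_i\Big(\frac{Lx}{L_0g}\Big).$$

In case (i) of the theorem, take $g=9\gamma$. In case (ii), define $g$ by $KL_0g^2/L=2\mathcal E$. In both cases $g\le C\gamma$, and Lemma 6 shows that the required assumptions hold. A successful output has $F-F^*<K$ after rescaling. We work in the rescaled variables from now on.

Choose the frame $(u_j)$ uniformly at random. Let all $w_j$ and $v_j$ be independent $\mathcal N(0,I_p/p)$ vectors, independent of the frame. Put

$$w_j'=w_j\cos\alpha+v_j\sin\alpha,\qquad\alpha=\min\{c\mu/g,\ p^{-1/2}\}.$$

For $i\in\mathcal A$, the *$i$-th neighbor* is the problem in which agent $i$ alone uses the keys $(w_j')$.

Except with probability $6Ke^{-p/2}\le\delta/3$, we have $\|w_j\|\le2$, $\|w_j'\|\le2$ and $\|w_j-w_j'\|\le2\alpha$ for every $j$. On this event, the problem is admissible and all its neighbors are $\mu$-adjacent to it.

**(ii) The staged run.** We modify the gradient answers using a stage counter $j$, initially $1$.

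- An agent in $\mathcal A$ is answered with $u_k$ replaced by $0$ for all $k\ge j$. Its answer involves only $u_{<j}$ and its first $j$ keys.
- A query by an agent in $\mathcal B$ *hits* $w_j$ if $\|z-w_j\|<1/4$. A hit raises $j$ by one, up to $2K+1$. The query is then answered with all terms of index at least the updated $j$ deleted from $F^{\rm lock}$. The answer involves only $u_{<j}$ and $w_{<j}$.

Call a query made at stage $j$ *lucky* if $\|y\|<2D$ and $|y_k|\ge1$ for some $k\ge j$.

A query that is not lucky receives the true gradient. If $\|y\|\ge2D$, this holds because $\zeta$ and $\nabla\zeta$ vanish. Otherwise, near the query, $\phi(y_k)=0$ for $k\ge j$, $\pi_k=0$ for $k>j$, and $\pi_j$ does not depend on $y_j$. The only remaining dependence on $u_j$ is through the $j$-th lock term. That term has zero gradient unless the query hits $w_j$.

Given the past of the staged run, $u_j,\dots,u_{2K}$ form a uniform frame orthogonal to $u_{<j}$. By concentration on the sphere, a lucky query occurs with probability at most

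$$4NK\exp\Big(-\frac{d-p-2K}{8D^2}\Big)\le\frac\delta3 .$$

The same bound holds for each neighbor. By Lemma 6(iii), a successful run without lucky queries completes stage $K$. Therefore

$$\mathbb P\{\text{the staged run completes stage }K\}\ge\tfrac12-\delta.\tag{8}$$

Let $\Omega$ consist of $\Xi$, the seeds of $\mathcal B$, the frame and all keys $w_j,w_j'$. Given $\Omega$, let $P$ and $Q_i$ be the laws of the staged transcript for the original problem and for its $i$-th neighbor. The stage is a function of $\Omega$ and the transcript prefix, so (5) holds for $P$ and $Q_i$.

In the true runs, the seeds of $\mathcal B$ have the same conditional law given $(\Xi,\Pi)$ under both problems. Revealing them does not change the total variation distance. Privacy and the exceptional probabilities above give

$$\mathbb E\,\mathrm{TV}(P,Q_i)\le2\delta.\tag{9}$$

The function $t\log(e/t)$ is increasing and concave on $[0,1]$. By Lemma 5,

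$$\mathbb E\,V(P,Q_i)\le12\sqrt{s+1}\,\lambda\delta.\tag{10}$$

For $s=0$ no logarithm arises, because $\mathrm{TV}(P,Q_i)\in\{0,1\}$.

**(iii) The cost of one stage.** Fix $j\le K$. Let $\Omega_j$ be $\Omega$ without the keys of index at least $j$. It determines the prefixes $\sigma$ at which stage $j$ begins, as well as $P(\sigma)$ and $Q_i(\sigma)$.

Call such a prefix *good* if $Q_i(\sigma)\ge P(\sigma)/2>0$ for all $i\in\mathcal A$. These prefixes describe disjoint events. By (9), those that are not good have expected total $P$-probability at most $4n\delta$.

Fix $\Omega_j$ and a good $\sigma$. Consider the tree of continuations of $\sigma$ with the counter frozen at $j$. In this tree, the queries and messages of $\mathcal B$ are determined by the node. They do not involve the $j$-th key.

At a node $\tau$, let $\mathsf K_\tau(w)$ be the conditional law of the next message when the agents of $\mathcal A$ have keys $(w_{<j},w)$. Define $\mathsf K_\tau'(w)$ in the same way with keys $(w'_{<j},w)$. Attach independent clocks to every node and select messages by Lemma 1. The two families of laws produce paths $\Gamma(w)$ and $\Gamma'(w)$ for every $w\in\mathbb R^p$. Up to its first hit of $w_j$, the path $\Gamma(w_j)$ has the law of the staged run given $\sigma$.

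We define two probabilities, both over the clocks and $(w_j,w_j')$:

- $\mathsf h(\sigma)$ is the probability that $\Gamma(w_j)$ hits $w_j$.
- $\mathsf e(\sigma)$ is the probability that $\Gamma'(w_j')$ parts from $\Gamma(w_j)$ before any such hit.

With $\beta=Ne^{-0.4p}$, we claim that

$$\mathsf e(\sigma)\ge\frac{\alpha\sqrt p}{12}\,\mathsf h(\sigma)-2\beta.\tag{11}$$

To prove this, fix the clocks. The *cell* of a node is the set of $w$ for which $\Gamma(w)$ passes through that node. Call the node *small* if its cell has Gaussian measure at most $e^{-0.4p}$. Let $\bar\Gamma(w)$ be the first small node on $\Gamma(w)$, or its leaf if there is none. Put $\pi_*=\mathbb P\{\bar\Gamma(w)\text{ is small}\}$.

At each depth, at most $e^{0.4p}$ nodes are not small. By Lemma 3(ii), the probability that any of them hits $w$ is at most $\beta$ in total. Hence

$$\pi_*\ge\mathbb P\{\Gamma(w)\text{ hits }w\}-\beta.\tag{12}$$

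Let $r(t)=\mathbb P\{\bar\Gamma(w)\ne\bar\Gamma(w^t)\}$. Applying Lemma 3(i) to each small stopping cell gives

$$r(t)\ge(1-e^{-0.1pt^2})\,\pi_*\ge\pi_*/2\qquad\text{for }3/\sqrt p\le t\le\pi/2 .$$

Rotation invariance and the union bound give $r(mt)\le m\,r(t)$ for every positive integer $m$. This is the subadditivity argument of [25]. Take $m=\lceil3/(2\alpha\sqrt p)\rceil\le3/(\alpha\sqrt p)$. Then $3/\sqrt p\le2m\alpha\le6/\sqrt p\le\pi/2$, and so

$$r(2\alpha)\ge\frac{\alpha\sqrt p}6\,\pi_* .\tag{13}$$

No path passes through two distinct stopping nodes. Thus, if $\bar\Gamma(w^{-\alpha})\ne\bar\Gamma(w^{\alpha})$, the path $\Gamma'(w)$ misses at least one of these nodes. Both $(w^{-\alpha},w)$ and $(w^\alpha,w)$ have the law of $(w_j,w_j')$. Hence $\Gamma'(w_j')$ misses $\bar\Gamma(w_j)$ with probability at least $r(2\alpha)/2$.

On that event, the paths part before $\Gamma(w_j)$ reaches a small node. Except with probability $\beta$, no hit has occurred by then. Combining this with (12) and (13), and averaging over the clocks, proves (11).

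**(iv) Adding the stages.** Now fix the keys. Let $\tau$ extend a good $\sigma$ and lie in the same stage, and suppose agent $i\in\mathcal A$ speaks at $\tau$. The two paths can part only at such nodes.

The probability that both paths reach $\tau$ is at most the product, over the edges from $\sigma$ to $\tau$, of the smaller of the two transition probabilities. The law $Q_i$ uses $\mathsf K'$ on the edges of agent $i$ and $\mathsf K$ on all other edges. The product is therefore at most

$$\min\Big\{\frac{P(\tau)}{P(\sigma)},\frac{Q_i(\tau)}{Q_i(\sigma)}\Big\}\le\frac{2\min\{P(\tau),Q_i(\tau)\}}{P(\sigma)} .$$

By Lemma 1, the paths then part with probability at most $2\,\mathrm{TV}(P(\cdot|\tau),Q_i(\cdot|\tau))$. Each $\tau$ has a unique stage and a unique starting prefix for that stage. Summing and using (10), we obtain

$$\sum_{j=1}^K\mathbb E\sum_{\sigma\text{ good}}P(\sigma)\,\mathsf e(\sigma)\le4\sum_{i\in\mathcal A}\mathbb E\,V(P,Q_i)\le48n\sqrt{s+1}\,\lambda\delta.\tag{14}$$

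For each $j\le K$, (8) and $n\delta\le c$ give

$$\mathbb E\sum_{\sigma\text{ good}}P(\sigma)\,\mathsf h(\sigma)\ge\tfrac12-\delta-4n\delta\ge\tfrac14 .$$

By (11), the left side of (14) is at least $K\alpha\sqrt p/48-2K\beta$. The assumption on $d$ gives $2K\beta\le\delta$. Since $K\ge cnR$ and $g\le C\gamma$, we conclude that

$$R\,\min\Big\{\frac{\mu\sqrt d}\gamma,\,1\Big\}\le C\sqrt{s+1}\,\lambda\delta .$$

Finally, $\sqrt{s+1}\le2R$ and $\lambda\delta\le c$, so the minimum cannot equal $1$. This proves (4). ∎

## Appendix F: The Proof of Theorem 4

Add independent clocks for every transcript prefix to the public coins. At each original step, the speaker runs all of its $2^s$ seeds. It computes the law of its next message over the seeds consistent with the transcript, and selects the message by Lemma 1. The additional query steps carry empty messages.

At the end, the last speaker uses public coins to choose a consistent seed uniformly, and outputs the corresponding point. The output law is unchanged.

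Consider two adjacent problems, with original transcript laws $P$ and $Q$ given $\Xi$. The two converted runs both reach a prefix $\tau$ with probability at most $\min\{P(\tau),Q(\tau)\}$. By Lemma 1, they part with total probability at most $2\,\mathbb EV(P,Q)$. Since $\mathbb E\,\mathrm{TV}(P,Q)\le\delta$, Lemma 5 and Jensen's inequality bound this by $12\sqrt{s+1}\,\delta\log(e/\delta)$. ∎
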